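\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage{tikz}
\usepackage{hyperref}

\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\tikzset{box/.style={rectangle,draw,minimum width=2.2cm,minimum height=0.8cm},
arr/.style={thick,->,>=stealth}}

\title{Finite Termination of Gradient Descent Methods with Coordinate-Wise Momentum Terms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Momentum-based gradient methods can be run with a separate learning rate and a separate momentum parameter in every coordinate. With a common momentum, the best rate on a quadratic is Polyak's rate for the optimally scaled Hessian. We show that separate momenta remove this barrier. For every positive definite quadratic in $d$ variables, there are constant positive learning rates and constant nonnegative momenta with which the Heavy Ball Method reaches the minimizer exactly in $2d-1$ steps. For almost every Hessian this number is optimal. The proof rests on a real analogue of Friedland's inverse eigenvalue theorem. If the momenta may not exceed one, the gain over Polyak's method is at most a factor $\cot(\pi/4d)$, and this constant is sharp. We also give consequences for Stochastic Gradient Descent and for non-quadratic objectives.
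\end{abstract}

\section{Introduction}
The aim of this paper is to determine what a gradient method gains when each coordinate has its own momentum parameter. Let $f$ be the average of finitely many functions $f_i:\mathbb{R}^d\to\mathbb{R}$, and let $\gamma(0),\gamma(1),\dots$ be independent uniform indices. Stochastic Gradient Descent (SGD) with heavy ball momentum is the iteration
\begin{equation}\label{hb}
\chi_{n+1}=\chi_n-\eta\nabla f_{\gamma(n)}(\chi_n)+\zeta(\chi_n-\chi_{n-1}).
\end{equation}
Classically, the \textit{learning rate} $\eta$ and the \textit{momentum parameter} $\zeta$ are numbers. In a study of continuous approximations to (\ref{hb}), Lu \cite{lu} allows both to be diagonal matrices,
$$
\eta=\diag(\eta^1,\dots,\eta^d),\qquad \zeta=\diag(\zeta^1,\dots,\zeta^d).
$$
That work does not ask whether the additional momenta can make the method faster. One might expect that they cannot, since for small learning rates a fixed momentum acts to leading order as a rescaling of the learning rate \cite{kovachki}.

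Suppose that $f$ is quadratic with Hessian $A\succ0$ and that gradients are exact. If $\eta$ is positive diagonal and $\zeta$ is a number, Polyak's analysis \cite{polyak}, applied to $\eta^{1/2}A\eta^{1/2}$, shows that the best linear rate is
\begin{equation}\label{polyakrate}
\frac{\sqrt{\kappa^*}-1}{\sqrt{\kappa^*}+1}.
\end{equation}
Here $\kappa^*$ is the condition number of $A$ after optimal diagonal preconditioning \cite{forsythe,qu}. Arjevani, Shalev-Shwartz and Shamir \cite{arjevani} prove worst-case lower bounds of this type for stationary methods whose coefficient matrices may depend on $A$, assuming that these matrices are simultaneously triangularizable. The usual way past (\ref{polyakrate}) is to give up constant parameters: the learning rates $1/\lambda_1(A),\dots,1/\lambda_d(A)$, used in turn, reach the minimizer in $d$ steps. Recently Arata \cite{arata} obtained the instance-wise rate zero with constant parameters, by a modified method using $2^{d-1}$ gradient evaluations per iteration.

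We prove that (\ref{hb}) itself, with one gradient per iteration and constant diagonal parameters, attains the rate zero for every $A$. In particular, the triangularizability assumption in \cite{arjevani} cannot be dropped. We then determine how much of the gain survives when the momenta are bounded. The parameters depend on $A$, so there is no conflict with lower bounds for methods that know only an interval containing its spectrum.

The closest earlier examples of finite termination that we know have a one-dimensional structure. Ishiwata and Muroya \cite{ishiwata} make successive over-relaxation nilpotent for tridiagonal matrices, using one parameter per unknown, and Castro and Cox \cite{castro} bring a string to rest in finite time by a damping that varies in space. For general matrices, Friedland \cite{friedland} proved that if no principal minor of $A$ vanishes, then $\eta A$ has any prescribed spectrum for some \textit{complex} diagonal $\eta$. This fails over the reals, since $\eta A$ has real spectrum when $A\succ0$. Our observation is that a real momentum can take the place of the imaginary part of the learning rate. Topological degree has been used for related problems in \cite{alexander,eremenko}. Optimal damping by full matrices is studied in \cite{freitas}, and structured inverse problems in which the stiffness matrix may also be chosen are studied in \cite{monfared}.

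Section \ref{secprelim} fixes notation and recalls the topological facts that we use. The main result is stated in Section \ref{secmain}. Its two cases, unrestricted and bounded momenta, are proven in Sections \ref{secfree} and \ref{secbounded}. Section \ref{secext} treats stochastic gradients, non-quadratic objectives and Nesterov's method.

\section{Preliminaries}\label{secprelim}
We collect here two elementary lemmas, one quoted theorem and the standing assumptions. The approximation theorems of \cite{lu} are not used.

\subsection{Matrices}
We write $\succ$ and $\succeq$ for the usual orders on real symmetric matrices, and $e_i$ for the standard basis vectors. For $A\succ0$, let
$$
\kappa^*(A):=\inf\Bigl\{\frac{\lambda_{\max}(D^{-1}A)}{\lambda_{\min}(D^{-1}A)}:D\succ0\text{ diagonal}\Bigr\}.
$$
The following test goes back to Forsythe and Straus \cite{forsythe}.

\begin{lemma}\label{signs}
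If $u,v\neq0$ and $\abs{u_i}=\abs{v_i}$ for all $i$, then $\kappa^*(A)\geq u^TAu/v^TAv$.
\end{lemma}
\begin{proof}
For diagonal $D$ we have $u^TDu=v^TDv$. Now compare the Rayleigh quotients $u^TAu/u^TDu$ and $v^TAv/v^TDv$.
\end{proof}

A \textit{tuning} is a pair $(\eta,\zeta)$ of real diagonal matrices. With the exact gradient $\nabla f(x)=A(x-x^*)$, the vector $Y_n=(\chi_n-x^*,\chi_{n-1}-x^*)$ satisfies
$$
Y_{n+1}=TY_n,\qquad T:=\begin{pmatrix}I+\zeta-\eta A&-\zeta\\ I&0\end{pmatrix}.
$$
The \textit{rate} $\rho$ of the tuning is the spectral radius of $T$. Its characteristic polynomial is
$$
p(z):=\det(zI-T)=\det\bigl(z\eta A+(z-1)(zI-\zeta)\bigr),
$$
so $p(1)=\det(\eta A)$ and $p(0)=\det\zeta$. If $p(1)\neq0$, we set $M=\eta^{-1}$, $N=\eta^{-1}\zeta$ and
\begin{equation}\label{Qdef}
Q(z):=zA+(z-1)(zM-N),
\end{equation}
so that $\det Q=p\det M$. Let $z_1,\dots,z_{2d}$ be the zeros of $p$. Substituting $z=(w+1)/(w-1)$ and multiplying $Q$ by $(w-1)^2$ gives
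\begin{equation}\label{cayley}
\det\bigl(w^2A+2w(M-N)+2(M+N)-A\bigr)=\det A\prod_{k=1}^{2d}\Bigl(w+\frac{1+z_k}{1-z_k}\Bigr).
\end{equation}
A tuning \textit{terminates in $n$ steps} if, with exact gradients, $\chi_m=x^*$ for all $m\geq n$ and every starting point $\chi_0=\chi_{-1}$.

\begin{lemma}\label{nilp}
A tuning terminates in $n$ steps if and only if $T^{n+1}=0$.
\end{lemma}
\begin{proof}
The condition is clearly sufficient. If the tuning terminates in $n$ steps, then for every $x$ the kernel of $T^{n+1}$ contains $(x,x)$, and therefore also $T(x,x)-(x,x)=(-\eta Ax,0)$. The matrix $\eta A$ is invertible, since otherwise some $(x,x)\neq0$ would be fixed by $T$. So these vectors span $\mathbb{R}^{2d}$.
\end{proof}

\subsection{Chern Classes}
The next statement is standard; see \cite[Sections 9 and 14]{milnor}. Recall that the integral cohomology ring of $X=(\mathbb{CP}^1)^d$ is $\mathbb{Z}[x_1,\dots,x_d]/(x_1^2,\dots,x_d^2)$, where $x_i$ is the positive generator coming from the $i$-th factor.

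\begin{theorem}\label{chern}
Let $[u_i:v_i]$ be homogeneous coordinates on the $i$-th factor of $X$.
\begin{enumerate}
\item A polynomial that is linear in each pair $(u_i,v_i)$ is a section of the complex line bundle $\mathcal{O}(1,\dots,1)$, whose first Chern class is $x_1+\dots+x_d$.
\item If $\mathcal{L}_1,\dots,\mathcal{L}_d$ are complex line bundles over $X$ with $c_1(\mathcal{L}_1)\cdots c_1(\mathcal{L}_d)\neq0$, then any continuous sections of $\mathcal{L}_1,\dots,\mathcal{L}_d$ have a common zero.
\end{enumerate}
\end{theorem}

\subsection{Assumptions}
\begin{enumerate}
\item[(A1)] The matrices $\eta$ and $\zeta$ are real, diagonal and independent of $n$. The starting point $\chi_0=\chi_{-1}$ is deterministic.
\item[(A2)] We have $\nabla f(x)=A(x-x^*)$, where $A\succ0$.
\item[(A3)] There are $\sigma,\tau\geq0$ such that, for all $x$,
$$
\mathbb{E}\abs{\nabla f_{\gamma(0)}(x)-\nabla f(x)}^2\leq\sigma^2+\tau^2\abs{x-x^*}^2 .
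$$
\end{enumerate}
Assumption (A3) holds for least squares problems and is needed only in Section \ref{secext}.

\section{Main Theorem}\label{secmain}
For a rate $\rho<1$, we write
$$
R:=\frac{1+\rho}{1-\rho}.
$$
When $\rho$ is close to one, $R/2$ is asymptotically the number of steps needed to reduce the error by a factor $e$. The rate (\ref{polyakrate}) corresponds to $R=\sqrt{\kappa^*(A)}$, and termination corresponds to $R=1$.

\begin{theorem}\label{main}
Assume (A1) and (A2).
\begin{enumerate}
\item \textnormal{(Unrestricted momenta.)} There is a tuning with $\eta\succ0$ and $\zeta\succeq0$, depending only on $A$, that terminates in $2d-1$ steps. For Lebesgue almost every $A\succ0$, no tuning terminates in fewer steps.
\item \textnormal{(Bounded momenta.)} Every tuning with $\eta\succ0$, $\zeta\preceq I$ and $\rho<1$ satisfies
\begin{equation}\label{speedlimit}
\sqrt{\kappa^*(A)}\leq R\cot\frac{\pi}{4d}.
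\end{equation}
In every dimension, equality holds for some $A$ and some terminating tuning with $0\preceq\zeta\preceq I$. Moreover, for every $\rho\in[0,1)$ there are a matrix $A$ and a tuning of rate $\rho$, with $\eta\succ0$ and $0\preceq\zeta\preceq I$, for which the ratio of the two sides of (\ref{speedlimit}) is $1-\mathcal{O}(d^{-2/3})$, uniformly in $\rho$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{example}
As an example in three dimensions, take $x^*=0$ and
$$
A=\begin{pmatrix}1&2&5\\2&29&3\\5&3&27\end{pmatrix},\qquad\eta=I,\qquad\zeta=\diag(0,24,30).
$$
Starting from $\chi_0=\chi_{-1}=(1,0,0)$, the next five iterates are
$$
(0,-2,-5),\quad(29,23,-14),\quad(24,-60,-120),\quad(720,0,0),\quad(0,0,0),
$$
and the iteration then stays at zero.

If the graph of $A$ is a forest, a terminating tuning is explicit, much as in \cite{ishiwata}. Order the vertices so that each has at most one later neighbor. Gaussian elimination gives $A=(I+L)M(I+L)^T$, where $M$ is diagonal and $L$ is strictly lower triangular with at most one nonzero entry per column. Then $N=LML^T$ is diagonal and $Q(z)=(zI+L)M(zI+L)^T$. For general $A$ this $N$ is not diagonal, and a different argument is required.
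\end{remark}

\section{Unrestricted Momenta}\label{secfree}
We deduce the first case of Theorem \ref{main} from the following result, which requires neither symmetry nor definiteness.

\begin{theorem}\label{placement}
Let $A$ be a real $d\times d$ matrix with no vanishing principal minor. Every real monic polynomial $q$ of degree $2d$ with $q(1)\neq0$ is the characteristic polynomial of some tuning.
\end{theorem}

Figure \ref{figfree} shows how the argument is arranged. Lemma \ref{interp} is the topological step, and Lemma \ref{positive} shows that the parameters it produces have the right signs. Lemmas \ref{factor} and \ref{dimension} give the optimality of $2d-1$.

\begin{figure}[H]
\centering
\begin{tikzpicture}
\node[box] (a) at (0,0) {Lemma \ref{interp}};
\node[box] (b) at (3,0) {Lemma \ref{positive}};
\node[box] (c) at (6,0) {Lemma \ref{factor}};
\node[box] (d) at (9,0) {Lemma \ref{dimension}};
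\node[box] (e) at (0,-1.6) {Theorem \ref{placement}};
\node[box] (f) at (4.5,-1.6) {Theorem \ref{main}};
\draw[arr] (a)--(e); \draw[arr] (e)--(f); \draw[arr] (b)--(f);
\draw[arr] (b)--(c); \draw[arr] (c)--(f); \draw[arr] (d)--(f);
\end{tikzpicture}
\caption{Dependencies in the case of unrestricted momenta}
\label{figfree}
\end{figure}

\begin{lemma}\label{interp}
Let $A$ be as in Theorem \ref{placement}. Let $t_1,\dots,t_d$ be distinct points of the open upper half-plane, and let $q_1,\dots,q_d\in\mathbb{C}$. Then there are real diagonal matrices $M$ and $N$ such that the matrix (\ref{Qdef}) satisfies $\det Q(t_k)=q_k$ for all $k$.
\end{lemma}
\begin{proof}
Identify a real pair $(m,n)$ with the complex number $-n+\ii m$, and define
$$
\phi_k(-n+\ii m):=(t_k-1)(t_km-n).
$$
This map is real linear with determinant $\abs{t_k-1}^2\operatorname{Im}t_k>0$. It therefore extends to a homeomorphism of $\mathbb{CP}^1=\mathbb{C}\cup\{\infty\}$ that fixes $\infty$ and has degree one. Applying it in each factor gives a map $\Phi_k:X\to X$ that acts as the identity on cohomology.

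The polynomial
$$
G_k(u,v):=\det\bigl(t_k\diag(v)A+\diag(u)\bigr)-q_kv_1\cdots v_d
$$
is linear in each pair $(u_i,v_i)$, because this pair enters only the $i$-th row of the matrix. Its pullback by $\Phi_k$ is a continuous section of a line bundle with first Chern class $x_1+\dots+x_d$. Since
$$
(x_1+\dots+x_d)^d=d!\,x_1\cdots x_d\neq0,
$$
Theorem \ref{chern} provides $y\in X$ with $G_k(\Phi_k(y))=0$ for all $k$.

Let $S=\{i:y_i\neq\infty\}$, and write $y_i=-n_i+\ii m_i$ for $i\in S$. We evaluate $G_k$ at $(u_i,v_i)=(\phi_k(y_i),1)$ for $i\in S$ and $(u_i,v_i)=(1,0)$ for $i\notin S$. Suppose that $\abs{S}<d$. Then $v_1\cdots v_d=0$, and each row $i\notin S$ of the matrix equals $e_i^T$. If $S$ is empty, this gives $G_k=1$, which is impossible. Otherwise, with $A_S$ the principal submatrix on $S$, the real polynomial
$$
\det\bigl(zA_S+(z-1)\diag(zm_i-n_i)_{i\in S}\bigr)
$$
vanishes at every $t_k$, and hence at every $\bar t_k$. It has degree at most $2d-2$ and $2d$ distinct zeros, so it vanishes identically. But its value at $z=1$ is $\det A_S\neq0$. Thus $\abs{S}=d$, and $M=\diag(m_i)$, $N=\diag(n_i)$ are as required.
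\end{proof}

\begin{lemma}\label{positive}
Let $A\succ0$. If the characteristic polynomial $p$ of a tuning has no zero in $(-\infty,0)\cup[1,\infty)$, then $\eta\succ0$ and $\zeta\succeq0$. If $p(z)=z^{2d}$, then also $Q(z)\succeq0$ for all real $z$.
\end{lemma}
\begin{proof}
Since $p(1)\neq0$, the matrix $Q$ is defined. For real $z$ it is symmetric, and its inertia is constant on any interval free of zeros of $p$. As $Q(1)=A$, we have $Q\succ0$ on $[1,\infty)$. Therefore $M=\lim_{z\to\infty}z^{-2}Q(z)\succeq0$, and $M\succ0$ because it is invertible. It follows that $Q(z)\succ0$ for very negative $z$, and so on all of $(-\infty,0)$. Hence $N=Q(0)\succeq0$. If $p(z)=z^{2d}$, positivity also extends from $z=1$ to $(0,\infty)$.
\end{proof}

The next lemma uses a special case of the square factorization of positive semidefinite matrix polynomials (see \cite{hanselka}), for which we include a direct proof.

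\begin{lemma}\label{factor}
If $(\eta,\zeta)$ is a terminating tuning for $A\succ0$, then $\eta\succ0$ and there is a real nilpotent matrix $L$ with
$$
\eta^{1/2}A\eta^{1/2}=(I+L)(I+L)^T,\qquad\zeta=LL^T.
$$
\end{lemma}
\begin{proof}
By Lemmas \ref{nilp} and \ref{positive}, $\eta\succ0$ and $P=\eta^{1/2}Q\eta^{1/2}$ is a monic, real symmetric, quadratic matrix polynomial with $P\succeq0$ on $\mathbb{R}$ and $\det P=z^{2d}$. We show by induction on $d$ that any such $P$ equals $(zI+L)(zI+L)^T$ with $L$ nilpotent. The lemma then follows by taking $z=1$ and $z=0$.

For $d=1$, take $L=0$. In general $P(0)$ is singular, and after an orthogonal change of basis $P(0)e_1=0$. The first diagonal entry of $P$ is then $z^2+cz$, and its nonnegativity forces $c=0$. So
$$
P(z)=\begin{pmatrix}z^2&za^T\\ za&P_1(z)\end{pmatrix}
$$
for some vector $a$. The Schur complement $P_1(z)-aa^T$ satisfies the same hypotheses in dimension $d-1$. It therefore equals $(zI+L_1)(zI+L_1)^T$ with $L_1$ nilpotent, and we may take $L=\left(\begin{smallmatrix}0&0\\ a&L_1\end{smallmatrix}\right)$.
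\end{proof}

\begin{lemma}\label{dimension}
The real nilpotent $d\times d$ matrices $L$ such that $\dim\ker L=k$ and $LL^T$ is diagonal form a finite union of smooth manifolds of dimension at most $\binom d2-\binom k2$.
\end{lemma}
\begin{proof}
Fix one of the finitely many similarity classes $\mathcal{C}$ of nilpotent matrices with $\dim\ker L=k$. Its tangent vectors at $L$ are the matrices $VL-LV$. With $k_j=\dim\ker L^j-\dim\ker L^{j-1}$, the usual formula for the dimension of a centralizer gives
$$
\dim\mathcal{C}=d^2-\sum_jk_j^2\leq d^2-k^2-(d-k).
$$
Let $\mathcal{P}$ be the manifold of positive semidefinite matrices with $k$-dimensional kernel. It has dimension $\binom{d+1}2-\binom{k+1}2$, and its tangent vectors at $Z$ are the matrices $VZ+ZV^T$.

We claim that $L\mapsto Z=LL^T$ is a submersion from $\mathcal{C}$ to $\mathcal{P}$. Let a symmetric matrix $S$ be orthogonal to the image of the derivative. Then $\tr(S(VL-LV)L^T)=0$ for all $V$, that is,
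$$
Y:=ZS=L^TSL .
$$
The last expression shows that $Y$ is symmetric, so also $Y=SZ$. Furthermore $LY=ZSL=YL$, and by transposition $Y$ commutes with $L^T$. Each eigenspace of $Y$ is thus invariant under the nilpotent matrix $L^T$, and contains some $x\neq0$ with $L^Tx=0$. For this vector, $Yx=SLL^Tx=0$. So every eigenvalue of $Y$ is zero, and $ZS=0$. This makes $S$ orthogonal to the whole tangent space of $\mathcal{P}$, which proves the claim.

The diagonal matrices in $\mathcal{P}$ form a submanifold of dimension $d-k$. Its preimage is empty or a manifold of dimension
$$
\dim\mathcal{C}-\dim\mathcal{P}+(d-k)\leq\binom d2-\binom k2 .
$$
\end{proof}

\subsection{Proof of Theorem \ref{placement}}
Put $c=\det A/q(1)\neq0$, and apply Lemma \ref{interp} with any admissible points $t_k$ and $q_k=c\,q(t_k)$. The real polynomials $\det Q$ and $cq$ have degree at most $2d$ and agree at the $2d+1$ points $1,t_k,\bar t_k$, so they are equal. Comparing leading coefficients gives $\det M=c\neq0$. The tuning $\eta=M^{-1}$, $\zeta=M^{-1}N$ then has $p=\det Q/\det M=q$. \qed

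\subsection{Proof of Theorem \ref{main}, Unrestricted Case}
The principal minors of $A\succ0$ are positive, so Theorem \ref{placement} gives a tuning with $p(z)=z^{2d}$. Lemma \ref{positive} shows that $\eta\succ0$ and $\zeta\succeq0$. By the Cayley--Hamilton theorem $T^{2d}=0$, and by Lemma \ref{nilp} the tuning terminates in $2d-1$ steps.

Now suppose that some tuning terminates in $2d-2$ steps. Then $T^{2d-1}=0$, so $T$ has at least two Jordan blocks. Since $\ker T=\{0\}\times\ker\zeta$, we have $\dim\ker\zeta\geq2$. By Lemma \ref{factor},
$$
A=\eta^{-1/2}(I+L)(I+L)^T\eta^{-1/2},
$$
where $L$ is as in Lemma \ref{dimension} with $k\geq2$. Thus $A$ lies in a finite union of smooth images of manifolds of dimension at most $d+\binom d2-1$. The symmetric matrices have dimension $d+\binom d2$, so this union has measure zero. \qed

\begin{remark}
Both matrices must be allowed to vary across coordinates. With a scalar momentum, (\ref{polyakrate}) rules out termination unless $A$ is diagonal. With a scalar learning rate, the count above confines $A$ to a set of dimension at most $1+\binom d2$, which has measure zero for $d\geq2$.
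\end{remark}

\section{Bounded Momenta}\label{secbounded}
We now ask how large the momenta have to be. For termination, there is a sharp answer at every level $\beta>0$. Let $J$ be the $d\times d$ shift, with $Je_i=e_{i+1}$ and $Je_d=0$, and put
$$
A_\beta:=(I+\sqrt\beta J)(I+\sqrt\beta J)^T,\qquad D_\beta:=I+\beta JJ^T .
$$
The matrix $A_\beta$ is tridiagonal, and $D_\beta$ is its diagonal part.

\begin{theorem}\label{budget}
Among the $d\times d$ matrices $A\succ0$ that have a terminating tuning with $\zeta\preceq\beta I$, the largest value of $\kappa^*(A)$ is $\kappa^*(A_\beta)$. As $d$ grows, this value stays bounded if $\beta<1$, equals $\cot^2(\pi/4d)$ if $\beta=1$, and is of order $\beta^d$ if $\beta>1$.
\end{theorem}

The results of this section are related as in Figure \ref{figbounded}. Lemma \ref{phase} gives the inequality (\ref{speedlimit}), while Lemmas \ref{chain} and \ref{slow} supply the extremal examples.

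\begin{figure}[H]
\centering
\begin{tikzpicture}
\node[box] (a) at (0,0) {Lemma \ref{factor}};
\node[box] (b) at (3,0) {Lemma \ref{chain}};
\node[box] (c) at (6,0) {Lemma \ref{slow}};
\node[box] (d) at (9,0) {Lemma \ref{phase}};
\node[box] (e) at (1.5,-1.6) {Theorem \ref{budget}};
\node[box] (f) at (6,-1.6) {Theorem \ref{main}};
\draw[arr] (a)--(e); \draw[arr] (b)--(e); \draw[arr] (b)--(c);
\draw[arr] (b)--(f); \draw[arr] (c)--(f); \draw[arr] (d)--(f);
\end{tikzpicture}
\caption{Dependencies in the case of bounded momenta}
\label{figbounded}
\end{figure}

\begin{lemma}\label{chain}
The matrices $A_\beta$ have the following properties.
\begin{enumerate}
\item The tuning $\eta=I$, $\zeta=\diag(0,\beta,\dots,\beta)$ terminates for $A_\beta$, and $D_\beta$ attains the infimum defining $\kappa^*(A_\beta)$.
\item The matrix $B_d:=\frac12D_1^{-1/2}A_1D_1^{-1/2}$ has eigenvalues $\cos^2\frac{(2j-1)\pi}{4d}$, $1\leq j\leq d$, with unit eigenvectors whose first entries all equal $d^{-1/2}$. We have $\kappa^*(A_1)=\cot^2(\pi/4d)$ and
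\begin{equation}\label{chaindet}
\det(w^2B_d+we_1e_1^T+I-B_d)=(w+1)^{2d}\det B_d .
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
\textit{1.} Here $M=I$ and $N=\beta JJ^T$, so $Q(z)=(zI+\sqrt\beta J)(zI+\sqrt\beta J)^T$ has determinant $z^{2d}$. For $U=\diag((-1)^i)$ we have $UA_\beta U=2D_\beta-A_\beta$. Thus $U$ maps an eigenvector $v$ for the smallest eigenvalue of $D_\beta^{-1}A_\beta$ to one for the largest. Lemma \ref{signs} with $u=Uv$ shows that $D_\beta$ is optimal.

\textit{2.} Let $\theta=(2j-1)\pi/2d$ and $v_i=\cos((i-1)\theta)$. Since $\cos(d\theta)=0$, we have $A_1v=(1+\cos\theta)D_1v$. Also,
$$
v^TD_1v=d+\sum_{i=1}^{d-1}\cos(2i\theta)=d,
$$
because replacing $i$ by $d-i$ changes the sign of the sum. The unit eigenvectors of $B_d$ are therefore $d^{-1/2}D_1^{1/2}v$, with eigenvalues $\cos^2(\theta/2)$. The value of $\kappa^*(A_1)$ now follows from part 1. Finally, (\ref{chaindet}) is (\ref{cayley}) for the tuning in part 1, after the matrix is multiplied on both sides by $(2D_1)^{-1/2}$.
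\end{proof}

\begin{lemma}\label{slow}
Let $k\geq2$ and $\rho\in[0,1)$. There are a $k\times k$ matrix $A'\succ0$, a tuning of rate $\rho$ for $A'$, and a unit vector $v$ such that
\begin{gather*}
\eta^1>0,\qquad\zeta^1=\rho^{2k},\qquad(\eta^i,\zeta^i)=(4,1)\text{ for }i\geq2,\\
v_1^2\leq\frac1k,\qquad v^TA'v=\Bigl(1+R^2\cot^2\frac{\pi}{4k}\Bigr)^{-1}.
\end{gather*}
For $\rho=0$, one may take $A'=B_k$.
\end{lemma}
\begin{proof}
Put
$$
\Delta=I-(1-R^{-2})B_k,\qquad A'=R^{-2}\Delta^{-1}B_k,\qquad c=R^{-1/2}\Delta^{-1/2}e_1 .
$$
In (\ref{chaindet}), replace $w$ by $w/R$ and multiply the matrix on both sides by $\Delta^{-1/2}$. This gives
\begin{equation}\label{slowdet}
\det(w^2A'+wcc^T+I-A')=(w+R)^{2k}\det A' .
\end{equation}
Let $v$ be the unit eigenvector of $B_k$ for its smallest eigenvalue $\sin^2(\pi/4k)$. Then $v^TA'v$ has the stated value. In the eigenbasis of $B_k$, all components of $e_1$ are equal, and $\Delta$ is largest on $v$. So $v^Tc$ is a smallest component of $c$, and $(v^Tc)^2\leq\abs{c}^2/k$.

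Make an orthogonal change of basis so that $c=\abs{c}e_1$; none is needed if $\rho=0$. Then $v_1^2\leq1/k$, and $M=\frac14(I+cc^T)$ and $N=\frac14(I-cc^T)$ are diagonal. Comparing (\ref{slowdet}) with (\ref{cayley}) shows that the corresponding tuning has $p(z)=(z-\rho)^{2k}$. In particular, $\zeta^1=\det\zeta=p(0)=\rho^{2k}$.
\end{proof}

\begin{lemma}\label{phase}
Let $C\succeq0$ and $G$ be real symmetric $d\times d$ matrices with
$$
\det(w^2I+wC+G)=\prod_{k=1}^{2d}(w+\lambda_k),\qquad\operatorname{Re}\lambda_k>0,\quad\abs{\lambda_k}\leq R .
$$
Then $0\prec G\preceq R^2\cot^2(\pi/4d)\,I$.
\end{lemma}
\begin{proof}
The matrix $w^2I+wC+G$ is nonsingular for all $w\geq0$ and positive definite for large $w$, so $G\succ0$. Let $\omega_0^2$ be its largest eigenvalue, with $\omega_0>0$ and unit eigenvector $v$. As $\cot(\pi/4d)\geq1$, we may assume $\omega_0>R$. Note that $v^TCv>0$. Otherwise $Cv=0$, and $w=\ii\omega_0$ would be a zero of the determinant.

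For $\omega>\omega_0$, put $H=\omega^2I-G\succ0$, and let $s_1,\dots,s_d\geq0$ be the eigenvalues of $\omega H^{-1/2}CH^{-1/2}$. Taking $w=-\ii\omega$ in the hypothesis yields
$$
\det H\prod_{j=1}^d(1+\ii s_j)=\prod_{k=1}^{2d}(\omega+\ii\lambda_k).
$$
Each factor on the right has an argument in $(0,\pi)$. With this choice,
\begin{equation}\label{args}
\sum_{j=1}^d\arctan s_j=\sum_{k=1}^{2d}\arg(\omega+\ii\lambda_k),
\end{equation}
since both sides are continuous in $\omega$, agree modulo $2\pi$, and tend to zero as $\omega\to\infty$.

For each $k$, the number
$$
(\omega+\ii\lambda_k)(\omega+\ii\bar\lambda_k)=\omega^2-\abs{\lambda_k}^2+2\ii\omega\operatorname{Re}\lambda_k
$$
lies in the open first quadrant, and its argument is at most that of $\omega^2-R^2+2\ii\omega R$, namely $2\arctan(R/\omega)$. The list of the $\lambda_k$ is invariant under conjugation, so the right side of (\ref{args}) is at most $2d\arctan(R/\omega)$. On the left side,
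$$
\max_js_j\geq\frac{\omega\,v^TCv}{\omega^2-\omega_0^2}\longrightarrow\infty\qquad\text{as }\omega\downarrow\omega_0 .
$$
Hence $\pi/2\leq2d\arctan(R/\omega_0)$, which is the claim.
\end{proof}

\subsection{Proof of Theorem \ref{budget}}
By Lemma \ref{chain}, the matrix $A_\beta$ belongs to the class in question. Let $A$ be any member, and take $L$ from Lemma \ref{factor}. We compare $L$ with the shift by the dilation used by Haagerup and de la Harpe \cite{haagerup}. The matrix $S=\beta^{-1/2}L^T$ satisfies $S^d=0$ and $S^TS=\zeta/\beta\preceq I$. With $E=(I-S^TS)^{1/2}$, define
$$
Vx:=(Ex,ESx,\dots,ES^{d-1}x).
$$
Since $\abs{ES^jx}^2=\abs{S^jx}^2-\abs{S^{j+1}x}^2$, the map $V$ is an isometry. It also satisfies $VL^T=\sqrt\beta(J^T\otimes I)V$. Therefore
$$
\eta^{1/2}A\eta^{1/2}=V^T(A_\beta\otimes I)V,\qquad I+\zeta=V^T(D_\beta\otimes I)V .
$$
Any bounds $aD_\beta\preceq A_\beta\preceq bD_\beta$ thus imply $aD\preceq A\preceq bD$ for the diagonal matrix $D=\eta^{-1}(I+\zeta)$. As $D_\beta$ is optimal for $A_\beta$, we obtain $\kappa^*(A)\leq\kappa^*(A_\beta)$.

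The value for $\beta=1$ is in Lemma \ref{chain}. The other two cases follow from
$$
\sum_{j=0}^{d-1}\beta^j\leq\kappa^*(A_\beta)\leq(1+\sqrt\beta)^2\Bigl(\sum_{j=0}^{d-1}\beta^{j/2}\Bigr)^2 .
$$
The right side bounds the ordinary condition number of $A_\beta$, by the finite Neumann series for $(I+\sqrt\beta J)^{-1}$. The left side equals $(A_\beta)_{11}(A_\beta^{-1})_{11}$. This product is at most the condition number and is unchanged by diagonal scaling. \qed

\subsection{Proof of Theorem \ref{main}, Bounded Case}
Put $W=2(M+N)$ and
$$
C=2A^{-1/2}(M-N)A^{-1/2},\qquad G=A^{-1/2}WA^{-1/2}-I .
$$
The assumptions $\eta\succ0$ and $\zeta\preceq I$ give $C\succeq0$. By (\ref{cayley}), the determinant of $w^2I+wC+G$ has the form in Lemma \ref{phase} with $\lambda_k=(1+z_k)/(1-z_k)$. Since $\abs{z_k}\leq\rho<1$, these numbers satisfy
$$
\operatorname{Re}\lambda_k>0,\qquad R^{-1}\leq\abs{\lambda_k}\leq R .
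$$
Hence $0\prec G\preceq KI$, where $K=R^2\cot^2(\pi/4d)$. The reversed polynomial $w^2I+wG^{-1/2}CG^{-1/2}+G^{-1}$ has determinant $\prod_k(w+1/\lambda_k)$, so the same lemma gives $G^{-1}\preceq KI$. Together these say that
$$
(1+K^{-1})A\preceq W\preceq(1+K)A .
$$
As $W$ is diagonal, $\kappa^*(A)\leq(1+K)/(1+K^{-1})=K$. This is (\ref{speedlimit}). Lemma \ref{chain} shows that equality holds for $A_1$ with $\rho=0$.

It remains to construct the examples for general $\rho$. Let $d\geq4$, $j=\lceil d^{1/3}\rceil$ and $k=d-j$. Take $A=A'\oplus B_j$, where the two blocks and their tunings come from Lemma \ref{slow} with parameters $(k,\rho)$ and $(j,0)$. The combined tuning has rate $\rho$ and $0\preceq\zeta\preceq I$. Let $\mathcal{E}$ be the span of all coordinate vectors except the first of each block. On $\mathcal{E}$ we have $\eta=4I$ and $\zeta=I$. We may therefore choose any orthonormal basis of $\mathcal{E}$ without changing the tuning or its rate.

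Write the vector from Lemma \ref{slow} as $v=v_1e_1+av'$, where $v'\in\mathcal{E}$ is a unit vector in the first block and $a^2\geq1-1/k$. Deleting the first row and column of $B_j$ leaves the tridiagonal matrix of size $j-1$ with entries $\frac14,\frac12,\frac14$, whose largest eigenvalue is $\cos^2(\pi/2j)$. Let $u'\in\mathcal{E}$ be its unit eigenvector, placed in the second block, and set $u=v_1e_1+au'$. Choose an orthonormal basis of $\mathcal{E}$ containing $(v'+u')/\sqrt2$ and $(v'-u')/\sqrt2$. In the new coordinates, $\abs{u_i}=\abs{v_i}$ for all $i$. For the matrix $A$ written in these coordinates, Lemma \ref{signs} gives
\begin{align*}
\kappa^*(A)&\geq\Bigl(1-\frac1k\Bigr)\cos^2\frac{\pi}{2j}\,\Bigl(1+R^2\cot^2\frac{\pi}{4k}\Bigr)\\
&\geq\bigl(1-\mathcal{O}(d^{-2/3})\bigr)R^2\cot^2\frac{\pi}{4d},
\end{align*}
with an absolute implied constant. \qed

\section{Stochastic Gradients and Other Extensions}\label{secext}
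With a terminating tuning, the error of SGD is a fixed linear function of the last $2d-1$ gradient errors. This has the following consequence.

\begin{theorem}\label{sgd}
Assume (A1), (A2) and (A3), and let $s=2d-1$. Run (\ref{hb}) with a terminating tuning, averaging $b\geq1$ independent stochastic gradients at each step. Then $\mathbb{E}\chi_n=x^*$ for all $n\geq s$. Furthermore, there is a constant $K$, depending only on $A$ and the tuning, such that if $r:=K\tau^2/b<1$, then for all $n\geq s$,
$$
\mathbb{E}\abs{\chi_n-x^*}^2\leq r^{\lfloor n/s\rfloor}\max_{0\leq m<s}\mathbb{E}\abs{\chi_m-x^*}^2+\frac{K\sigma^2}{b(1-r)} .
$$
\end{theorem}
\begin{proof}
Let $\xi_n$ be $\nabla f(\chi_n)$ minus its mini-batch estimate, and put $a_n=\mathbb{E}\abs{\chi_n-x^*}^2$. The $\xi_n$ are martingale differences with $\mathbb{E}\abs{\xi_n}^2\leq(\sigma^2+\tau^2a_n)/b$, and $Y_{n+1}=TY_n+(\eta\xi_n,0)$. The upper block row of $T^m$ equals the lower block row of $T^{m+1}$, so it vanishes for $m\geq s$. Thus, for $n\geq s$,
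$$
\chi_n-x^*=\sum_{k=1}^sF_k\eta\,\xi_{n-k},
$$
where $F_k$ is the upper left block of $T^{k-1}$. Taking expectations proves the first claim. With $K=\sum_k\|F_k\eta\|^2$, orthogonality of martingale differences gives
$$
a_n\leq\frac{K\sigma^2}{b}+r\max_{1\leq k\leq s}a_{n-k},
$$
and the second claim follows by induction on $n$.
\end{proof}

When $\sigma=0$, the mean square error therefore decays at the rate $\mathcal{O}(b^{-1/(2d-1)})$ per step, which tends to zero as the batch grows. With a scalar momentum this is impossible unless $A$ is diagonal, since $\mathbb{E}\chi_n$ follows the deterministic iteration and is limited by (\ref{polyakrate}) for every $b$.

For objectives that are not quadratic, termination becomes superlinear convergence.

\begin{proposition}
Let $f\in C^3$ have a critical point $x^*$ with $A=\nabla^2f(x^*)\succ0$. Run (\ref{hb}) with exact gradients and a terminating tuning for $A$. There are $C,\delta>0$ such that $\abs{Y_n}\leq\delta$ implies $\abs{Y_{n+2d}}\leq C\abs{Y_n}^2$.
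\end{proposition}
\begin{proof}
The map $Y_n\mapsto Y_{n+2d}$ is $C^2$, fixes the origin, and has derivative $T^{2d}=0$ there.
\end{proof}

Finally, Theorem \ref{main} does not carry over to Nesterov's method,
$$
y_n=\chi_n+\zeta(\chi_n-\chi_{n-1}),\qquad\chi_{n+1}=y_n-\eta\nabla f(y_n),
$$
however large the momenta are.

\begin{proposition}
Assume (A1) and (A2), with $\eta\succ0$ and $\zeta\succeq0$. If the iteration matrix of Nesterov's method has spectral radius $\rho<1$, then $\eta^{1/2}A\eta^{1/2}$ has condition number at most $(1+\rho)^d(1-\rho)^{-2d}$. In particular, $\rho=0$ is possible only if $A$ is diagonal.
\end{proposition}
\begin{proof}
Let $\hat A=\eta^{1/2}A\eta^{1/2}$ and $F=I-\hat A$. The characteristic polynomial of the iteration is
$$
\det\bigl(z^2I-F(z(I+\zeta)-\zeta)\bigr).
$$
Evaluating at $z=1$ gives $\det\hat A\geq(1-\rho)^{2d}$. For $t>\rho$, put $E_t=t(I+\zeta)+\zeta\succeq tI$. Evaluating at $z=-t$ shows that the symmetric matrix $t^2E_t^{-1}+F$ is nonsingular. It is positive definite for large $t$, and hence for all $t>\rho$. Thus $F\succeq-\rho I$, so $\lambda_{\max}(\hat A)\leq1+\rho$. The condition number of $\hat A$ is at most $\lambda_{\max}(\hat A)^d/\det\hat A$, and the result follows.
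\end{proof}

\section{Conclusion}
A diagonal momentum matrix does much more than rescale the learning rates. Together, the two diagonal matrices can place all $2d$ eigenvalues of the Heavy Ball Method, and they minimize any positive definite quadratic in $2d-1$ steps. With momenta at most one, the largest possible gain over Polyak's method is a factor of about $4d/\pi$.

These results describe what the parameters can achieve, and they do not yet give a practical solver. The proof of Theorem \ref{placement} provides no efficient way to find the tuning for a dense Hessian, and Remark \ref{example} shows that the iterates may grow considerably before they vanish. It remains open whether a nearly terminating tuning can be computed in polynomial time, and how small its transients can be made.

\end{document}
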